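# FACIAL REDUCTION AND STATIONARY ORDERS OF SOS RELAXATIONS ON UNBOUNDED SETS

Claude

*Autonomous unpublished manuscript*

**Abstract** The elimination method of Waki and Muramatsu deletes monomials from a sum-of-squares (SOS) relaxation, and under a sign condition it shows that raising the relaxation order is useless. We study how far such reductions can go. Suppose that the feasible region has an interior point, and that the constraints either generate a preordering or are at most two in number. Then finitely many valuations determine the minimal face of the order-$r$ relaxation for objectives of degree at most $2d$, up to a fixed polynomial factor and a fixed shift of $d$ and $r$. It follows that facial reduction bounds the size of the relaxations, for each $d$, exactly when the polynomials of any given growth on the interior of the region form a finite-dimensional space. In that case the hierarchy is stationary from an order linear in $d$. For general constraints, linearity fails. We give $4k$ binomial inequalities in $3k+1$ variables for which elimination proves stationarity, but the stationary order is $\Theta(d^{3^k})$.

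**Keywords:** Polynomial optimization, semidefinite programming relaxation, facial reduction, stable quadratic module, multiplier ideal

## 1. Introduction

Lasserre's relaxation [7] bounds a polynomial $f$ from below on $S=\{x\in\mathbb R^n\mid f_1(x)\ge0,\dots,f_m(x)\ge0\}$ by searching for an identity

$$f-\rho=\sigma_0+f_1\sigma_1+\dots+f_m\sigma_m \tag{1.1}$$

with SOS polynomials $\sigma_j$. Without constraints, the Newton polytope of $f-\rho$ restricts the squares that can occur [17], and Kojima, Kim and Waki [5] sharpened this restriction by an elimination procedure. With constraints, terms of high degree may cancel, and it is much less clear which squares can occur.

Waki and Muramatsu [19] extended the procedure to (1.1). Their method, EEM, performs some of the steps of facial reduction [3]; see [14] for other partial reductions. They proved that, under a sign condition on leading monomials, EEM reduces every relaxation to the lowest one. They also pointed out that EEM need not reach the minimal face, and asked for a way to go further that avoids numerical facial reduction.

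The same phenomenon is studied in real algebra. The constraints are *stable* [16] if, whenever (1.1) has a solution, it has one whose degree is bounded in terms of $\deg f$. They are *strongly stable* [13] if all solutions obey such a bound. Sufficient conditions are given in [13, 16], and obstructions in [18]. Mondal and Netzer [11] studied the spaces $B_d$ of polynomials that grow on the region at most like $|x|^d$. Finite dimensionality of these spaces implies strong stability. They showed that it can fail even when all bounded polynomials are constant.

This paper makes three contributions. The first two assume that $S$ has an interior point, and that the constraints generate a preordering or $m\le2$. They need no genericity and hold in every dimension.

1. The spaces $B_d$ determine the minimal face at every relaxation order, up to a fixed factor and a fixed shift of degrees (Theorem 3.2).
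2. Strong stability is equivalent to finite dimensionality of the $B_d$. Hence it depends only on the interior of $S$. Moreover, it always comes with a linear degree bound (Theorem 4.1).
3. For general constraints, the best degree bound can be superlinear. It is cubic for an example in four variables, and the exponent can grow exponentially with the number of variables (Theorem 5.1). We know of no earlier stable quadratic module without a linear degree bound.

The proofs use several known ideas. The compactification follows Plaumann and Scheiderer [15]. Iterating one Positivstellensatz identity is familiar from the compact case [1]. Division by means of vanishing theorems is in the tradition of Skoda's theorem and of [4]. The alternative between bounded and at least linear growth of spaces of sections is a form of Nakayama's [12, Chapter V]. The new step is to combine these along a chain of multiplier ideals, so that the degree loss does not accumulate. Our examples use exponents as counters, as Mayr and Meyer did [10], and tropical pseudo-moments as in [2].

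Section 2 sets up the problem. Sections 3, 4 and 5 state the three results, and Section 6 contains concluding remarks. The longer proofs are in the appendices.

### 1.1. Notation and symbols

We write $\mathbb R_r[x]$ for the polynomials of degree at most $r$, and put $\theta=1+x_1^2+\dots+x_n^2$. For a tuple $a$ of polynomials, $|a|^2=\sum a_i^2$. The polynomial $\theta^d$ has a positive definite Gram matrix. Hence

$$C\theta^d-F\ \text{ is SOS for large } C,\ \text{ whenever }\deg F\le 2d. \tag{1.2}$$

Throughout, $f_0=1$, the $f_j$ are nonzero, and $S$ has an interior point. The set $S^\circ=\{x\mid f_j(x)>0\text{ for all }j\}$ is dense in the interior of $S$.

## 2. On Our Problem and the Growth of Polynomials

### 2.1. Our problem

Put $r_j=r-\lceil\deg f_j/2\rceil$. Let $M_r$ be the set of sums $\sum_{j=0}^m f_j\sigma_j$, where $\sigma_j$ is a sum of squares of elements of $\mathbb R_{r_j}[x]$. The quadratic module of the constraints is $M=\bigcup_rM_r$. It is a *preordering* if it is closed under multiplication. The relaxation of order $r$ has the value

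$$\rho_r(f)=\sup\{\rho\mid f-\rho\in M_r\}.$$

For objectives of degree at most $2d$, we always take $r\ge d$ and all $r_j\ge0$. Define

$$E_j(d,r)=\{q\in\mathbb R_{r_j}[x]\mid C\theta^d-f_jq^2\in M_r\text{ for some }C>0\}.$$

**Lemma 2.1** *Each $E_j(d,r)$ is a vector space. If $\deg f\le2d$, then in every order-$r$ solution of (1.1), $\sigma_j$ is a sum of squares of elements of $E_j(d,r)$. If also $f-\rho-\varepsilon\theta^d\in M_r$ for some $\rho$ and some $\varepsilon>0$, then there is a solution whose Gram matrices are positive definite on these spaces.*

*Proof:* The first claim follows from $(q+q')^2+(q-q')^2=2q^2+2q'^2$. For the second, add the SOS polynomial $C\theta^d-(f-\rho)$ to (1.1). For the third, sum the defining relations over bases of all the $E_j(d,r)$, and rescale the result to a representation of $\varepsilon\theta^d$. $\square$

Thus the $E_j(d,r)$ describe the minimal face for objectives such as $\theta^d$. No reduction that preserves all solutions for all objectives of degree at most $2d$ can go below them.

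**Definition 2.2** The hierarchy *collapses* if $\bigcup_rE_j(d,r)$ is finite-dimensional for all $j$ and $d$. The *stationary order* $r^*(d)$ is the least $r$ such that $\rho_{r'}(f)=\rho_r(f)$ for all $r'\ge r$ and all $f\in\mathbb R_{2d}[x]$. It is $\infty$ if there is no such $r$.

By Lemma 2.1, collapse is the same as strong stability, and it implies $r^*(d)<\infty$.

### 2.2. Growth on the feasible region

For $d\in\mathbb N$, let

$$B_d=\{q\in\mathbb R[x]\mid q^2\le C\theta^d\text{ on }S^\circ\text{ for some }C\}.$$

These spaces depend only on the interior of $S$.

**Lemma 2.3** *There are finitely many functions $\nu_1,\dots,\nu_s$, each a positive multiple of the pole order along a divisor at infinity, such that for all $d$,*

$$B_d=\{q\mid \nu_i(q)\le d\text{ for }i=1,\dots,s\}.$$

The proof is in Appendix A; for the plane, see [11]. Once the $\nu_i$ are known, $B_d\cap\mathbb R_r[x]$ is found by solving linear equations in the coefficients of $q$.

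## 3. The Minimal Face of an SOS Relaxation

**Assumption 3.1** *Either $M$ is a preordering, or $m\le2$.*

The first case includes the Schmüdgen-type relaxation, in which $f_1,\dots,f_m$ are the products of the nonempty subsets of given polynomials $g_1,\dots,g_l$.

**Theorem 3.2** *Under Assumption 3.1, there are an integer $c\ge0$ and a nonzero polynomial $\gamma$, depending only on the constraints, such that*

$$\gamma\cdot\bigl(B_{d-c}\cap\mathbb R_{r-c}[x]\bigr)\ \subseteq\ E_j(d,r)\ \subseteq\ B_{d+c}\cap\mathbb R_r[x] \tag{3.1}$$

*for all $j$ and all $r\ge d\ge c$.*

*For the Schmüdgen-type relaxation, one can take $\gamma=1$ if, at each point of $\mathbb C^n$, the gradients of the $g_i$ vanishing there are linearly independent.*

The proof is in Appendix C. The substance is the left inclusion. It turns an inequality $q^2\le C\theta^d$ on $S^\circ$ into a certificate for $C'\theta^{d+c}-(\gamma q)^2$ of order $\max(d,\deg q)+c$. Neither $c$ nor $\gamma$ depends on $q$ or $d$.

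**Example 3.3** Let $h=x_2-x_1^2$ and $f_1=1-h^2$. Then $B_d$ consists of the sums $\sum_{i\le2d}x_1^ip_i(h)$, and we may take $\gamma=1$. Since $E_0(d,r)\subseteq B_d\cap\mathbb R_r[x]$, its dimension is at most $(2d+1)(r+1)$.

For $d\ge c$, however, it contains $h^N$ whenever $2N\le r-c$. These powers involve $\Omega(r^2)$ monomials. So for the objective $\theta^d$, EEM keeps a block of quadratic size in $r$, whereas the valuations give a block of linear size.

**Remark 3.4** Two examples explain the form of (3.1).

1. Let $f_1=x_2^2(1-x_1^2)$. Then $x_1^N\in B_0$ for all $N$. But $S$ contains the $x_1$-axis, so $x_1^N\in E_0(d,r)$ forces $N\le d$. Thus $\gamma$ cannot always be $1$.
2. Let $f_1=x_2-1$ and $f_2=x_2(1-x_1^2)$. Then $x_1x_2^d\in B_d$, but it lies in no $E_0(d,r)$. Indeed, leading coefficients in $x_2$ cannot cancel in (1.1), as one sees for $|x_1|<1$. Since $f_1$ and $f_2$ have odd degree in $x_2$, a representation of $C\theta^d-x_1^2x_2^{2d}$ would make $C-x_1^2$ SOS.

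## 4. When Facial Reduction Collapses the Hierarchy

**Theorem 4.1** *Under Assumption 3.1, the following are equivalent.*

1. *The hierarchy collapses.*
2. *Every $B_d$ is finite-dimensional.*
3. *There is a constant $\lambda$ such that, for all $d\ge1$, every solution of (1.1) with $\deg f\le2d$ has order at most $\lambda d$.*

*If these hold, then $r^*(d)=O(d)$. If they fail, there is a constant $c'$ such that $\dim E_0(d,r)\ge r-c'$ for all $r\ge d\ge c'$.*

The proof is in Appendix C. Condition 2 does not refer to the defining polynomials. Hence, among descriptions satisfying Assumption 3.1, collapse is a property of the interior of the feasible region. In particular, it cannot be removed by adding finitely many valid inequalities and their products to a Schmüdgen-type relaxation.

## 5. An Application of EEM to Problems with a Superlinear Stationary Order

EEM treats exponents of different parity separately. We use this to construct problems that behave very differently from those of Section 4.

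Fix $k\ge1$. Take the scalar variables $x$ and $y_i,z_i,w_i$ for $i=1,\dots,k$. Put $\xi_i=y_iz_i$ for $i\le k$, and $\xi_{k+1}=x$. The constraints of *stage $i$* are

$$y_i-1\ge0,\qquad w_i^2-1\ge0,\qquad z_i^2-w_i^2\xi_{i+1}^2\ge0,\qquad y_i\bigl(w_i^2-z_i^2\xi_{i+1}^2\bigr)\ge0. \tag{5.1}$$

These are $4k$ binomials of degree at most $7$. All are positive at $y_i=w_i=2$, $z_i=10^{-i}$, $x=0$.

**Theorem 5.1** *For the constraints (5.1), the following hold.*

1. *For $d\ge1$ and any objective of degree at most $2d$, EEM reduces the relaxation of every order to one of order at most $(10d)^{3^k}$. Hence the hierarchy collapses, and $r^*(d)\le(10d)^{3^k}$.*
2. *There is an absolute constant $d_0$ such that $r^*(d)\ge(d/1530)^{3^k}$ for all $d\ge d_0$. Objectives with two terms already require this order.*

The proof is in Appendix D. Part 2 concerns the optimal values themselves, so it also bounds from below the degree of the *best* certificate. For one sufficiently large fixed $d$, the stationary order is doubly exponential in the number of variables.

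**Remark 5.2** The bound $m\le2$ in Theorem 4.1 is sharp. Take $k=1$ and delete the constraint $w_1^2-1\ge0$. The hierarchy of the remaining three constraints still collapses. Relation (D.2) below does not use the deleted constraint. It shows that $\bigcup_rE_0(d,r)$ contains monomials of degree $\Omega(d^3)$, so condition 3 fails.

## 6. Concluding Remarks

Under Assumption 3.1, valuations perform all of facial reduction for objectives of a given degree, up to the fixed losses in (3.1), and collapse is always linear. Without that assumption, EEM can prove collapse where no linear bound exists.

We have not estimated $c$ and $\gamma$, which depend on a resolution of singularities. We have also not proved that stationarity of the optimal values implies collapse when $n\ge2$. Finally, we do not know whether every collapsing hierarchy has a polynomial degree bound.

## A. A Proof of Lemma 2.3

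By resolution of singularities, there is a birational morphism $\pi:X\to\mathbb P^n$ of smooth projective varieties over $\mathbb R$ with the following property. The preimage of the union of $\{f_1\cdots f_m=0\}$ and the hyperplane at infinity is a simple normal crossing divisor, and $\pi$ is an isomorphism outside it.

Let $H$ be the pullback of the hyperplane at infinity. Let $\hat S$ be the closure of $S^\circ$ in the compact space $X(\mathbb R)$.

Near a real point, the normal crossing divisor is a union of coordinate hyperplanes, and each $f_j$ has constant sign on each open orthant. So $\hat S$ is locally a union of closed orthants. Hence a component of $H$ either misses $\hat S$ or meets it in a Zariski dense subset of that component.

Let $D$ be the sum of the components of the first kind. Let $Z_1,\dots,Z_s$ be those of the second kind, and put

$$\nu_i(q)=-\operatorname{ord}_{Z_i}(q)\big/\operatorname{mult}_{Z_i}(H).$$

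The function $\theta$ is a section of $\mathcal O(2H)$ without real zeros. If all $\nu_i(q)\le d$, then $q^2/\theta^d$ is continuous on $X(\mathbb R)\setminus D$, and therefore bounded on $\hat S$. If $\nu_i(q)>d$, then it tends to infinity at a general point of $Z_i\cap\hat S$. $\square$

In particular, for $q\ne0$,

$$q\in B_d\iff \operatorname{div}(q)+dH+hD\ge0\ \text{ for all large integers }h. \tag{A.1}$$

## B. Some Results on Multiplier Ideals

We use two theorems from [8] on a smooth projective variety of dimension $n$.

* **Nadel vanishing** [8, Theorem 9.4.8]. Let $\Delta$ be an effective $\mathbb Q$-divisor and $L$ a divisor with $L-\Delta$ nef and big. Then $H^i(\mathcal O(K_X+L)\otimes\mathcal J(\Delta))=0$ for $i>0$.
* **Mumford's theorem** [8, Theorem 1.8.5]. Let $A'$ be very ample, and let $\mathcal F$ be coherent with $H^i(\mathcal F(-iA'))=0$ for $i>0$. Then $\mathcal F$ is globally generated, and $H^0(\mathcal O(A'))\otimes H^0(\mathcal F)\to H^0(\mathcal F(A'))$ is surjective.

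The multiplier ideal $\mathcal J(\Delta)$ decreases as $\Delta$ increases. It equals $\mathcal O(-\Delta)$ if $\Delta$ is integral, and it equals $\mathcal O(-\lfloor\Delta\rfloor)$ at the generic point of each prime divisor. All these statements hold over $\mathbb R$ by base change.

Call a divisor on $X$ *special* if it is supported on $H$ and the exceptional divisors of $\pi$. Every divisor is linearly equivalent to a special one. We take $K_X=\operatorname{div}(dx_1\wedge\dots\wedge dx_n)$, which is special.

We regard sections as rational functions. Sections of a special divisor have no poles on affine space, so they are polynomials. The degree of a polynomial is its pole order along the strict transform $Z_0$ of the hyperplane at infinity.

Fix a special divisor $A$ such that both $A$ and $A'=A+D$ are very ample. Let $a$ and $b$ be real bases of their spaces of sections. Put

$$Q=K_X+A+(n+1)A',\qquad c_0=\operatorname{mult}_{Z_0}Q.$$

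The two theorems, with $\Delta=0$, show that $Q$ has a nonzero section $\kappa$. In particular $c_0\ge0$. Choose $c_1\in\mathbb N$ with $\operatorname{mult}_{Z_i}Q\le c_1\operatorname{mult}_{Z_i}H$ for $i=1,\dots,s$. These data depend only on the constraints.

Now let $0\ne q\in B_d$. By (A.1), choose $h\ge1$ such that

$$\Delta=\operatorname{div}(q)+dH+hD\ge0.$$

For integers $0\le t\le h$ and $\ell\ge td/h$, define the space of polynomials

$$V(\ell,t)=H^0\Bigl(\mathcal O(Q+\ell H+tD)\otimes\mathcal J\bigl(\tfrac th\Delta\bigr)\Bigr).$$

**Lemma B.1**

1. *We have $\kappa q\in V(d,h)$ and $V(\ell,t)\subseteq B_{\ell+c_1}$.*
2. *The largest degree of an element of $V(\ell,t)$ is $c_0+\ell+\lceil\frac th(\deg q-d)\rceil$.*
3. *If $t\ge1$, every $F\in V(\ell,t)$ can be written as $F=\sum_ib_iF_i$, where the $F_i$ are polynomials and $a_jF_i\in V(\ell,t-1)$ for all $i,j$.*

*Proof:* Since $\mathcal J(\Delta)=\mathcal O(-\Delta)$, we have $V(d,h)=q\,H^0(\mathcal O(Q))$. The inclusion in part 1 follows from Lemma 2.3.

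Put

$$\mathcal F=\mathcal O(Q-A'+\ell H+tD)\otimes\mathcal J\bigl(\tfrac th\Delta\bigr).$$

For $1\le i\le n$, the divisor $Q-(i+1)A'+\ell H+tD-K_X-\frac th\Delta$ is numerically equivalent to

$$A+(n-i)A'+(\ell-td/h)H.$$

This is ample, because $H$ is nef. So Nadel vanishing gives $H^i(\mathcal F(-iA'))=0$, and Mumford's theorem applies.

In particular $\mathcal F(A')$ is globally generated. Some element of $V(\ell,t)$ therefore attains the largest pole order allowed along $Z_0$. With $\epsilon=\operatorname{mult}_{Z_0}D$, this order is

$$c_0+\ell+t\epsilon-\Bigl\lfloor\tfrac th(d+h\epsilon-\deg q)\Bigr\rfloor .$$

This proves part 2.

The surjectivity in Mumford's theorem gives $F=\sum b_iF_i$ with $F_i\in H^0(\mathcal F)$. Since $A-A'=-D$ and $\mathcal J(\frac th\Delta)\subseteq\mathcal J(\frac{t-1}h\Delta)$, we obtain $a_jF_i\in V(\ell,t-1)$. $\square$

## C. Proofs of Theorem 3.2 and Theorem 4.1

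The constraints enter through a single identity.

**Lemma C.1** *Under Assumption 3.1, there are $C_0>0$ and a nonzero $p\in M$ such that $pg\in M$, where $g=C_0|a|^2-|b|^2$.*

*Proof:* The sections $a$ have no common zero, and the sections $b$ are regular sections of $\mathcal O(A)$ outside $D$. So $|b|^2/|a|^2$ is continuous on $X(\mathbb R)\setminus D$ and bounded on $\hat S$. Thus $g\ge0$ on $S^\circ$ for large $C_0$.

By the Artin–Lang theorem, $g$ is nonnegative at every ordering of $\mathbb R(x)$ that makes all $f_j$ positive. Hence it belongs to the preordering of $\mathbb R(x)$ generated by the $f_j$; see [9]. Clearing denominators, we find $p_0\ne0$ such that $p_0^2g$ lies in the preordering of $\mathbb R[x]$ generated by the $f_j$.

If $M$ is a preordering, take $p=p_0^2$. This covers $m\le1$.

If $m=2$, write $p_0^2g=\alpha+f_2\beta$, with $\alpha$ and $\beta$ in the preordering generated by $f_1$. If $\beta=0$, take $p=p_0^2$. Otherwise take $p=\beta p_0^2$, so that $pg=\alpha\beta+f_2\beta^2\in M$. $\square$

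*Proof of Theorem 3.2:* If $q\in E_j(d,r)$, then $0\le f_jq^2\le C\theta^d$ on $S^\circ$. So $f_jq^2\in B_{2d}$, and $\nu_i(q)\le d-\nu_i(f_j)/2$ for all $i$. This gives the right inclusion for large $c$.

For the left inclusion, let $0\ne q\in B_d$ and $e=\max(d,\deg q)$. Put $c_2=c_0+\lceil\deg p/2\rceil$. We claim that there is $c_3\ge c_2$, depending only on the constraints, such that

$$C\theta^{d+c_2}-pF^2\in M_{e+c_3}\quad\text{for each }F\in V(d,t),\ 0\le t\le h, \tag{C.1}$$

where $C$ may depend on $F$.

For $t=0$, Lemma B.1 gives $\deg F\le d+c_0$, and (C.1) follows from (1.2).

For $t\ge1$, write $F=\sum b_iF_i$ as in Lemma B.1. Lagrange's identity gives

$$C_0\sum_{i,j}p\,(a_jF_i)^2-pF^2=pg\sum_iF_i^2+p\sum_{i<i'}(b_iF_{i'}-b_{i'}F_i)^2. \tag{C.2}$$

By part 2 of Lemma B.1, the $a_jF_i$, and hence the $F_i$, have degree at most $e+c_0$. Fix representations of $p$ and $pg$ in $M$. Then the right side of (C.2) lies in $M_{e+c_3}$, with $c_3$ independent of $q,d,h$ and $t$. Add the induction hypothesis for each $a_jF_i$, multiplied by $C_0$. This proves (C.1).

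Apply (C.1) to $F=\kappa q$, and multiply by $1+p^2$. Since

$$(1+p^2)pF^2-2(pF)^2=p(1-p)^2F^2\in M,$$

we can use (1.2) to obtain, with $\gamma=p\kappa$ and a constant $c_4$,

$$C\theta^{d+c_4}-(\gamma q)^2\in M_{e+c_4}. \tag{C.3}$$

Choose $C_1$ and $c_5$ such that every $C_1\theta^{c_5}-f_j$ is SOS. Multiply (C.3) by $C_1\theta^{c_5}$ and add $(C_1\theta^{c_5}-f_j)(\gamma q)^2$. This shows that $\gamma q\in E_j(d+c,e+c)$ for every sufficiently large constant $c$. Replacing $d$ by $d-c$ gives (3.1).

Now assume the gradient condition. The divisor $\{g_1\cdots g_l=0\}$ has simple normal crossings in affine space. So $\pi$ can be chosen to be an isomorphism over affine space [6, Theorem 10.45]. All special divisors are then supported on $H$. After adding a large multiple of $H$ to $A$, we may assume that $A$ and $Q$ are effective. Thus we can take $\kappa=1$ and $a_1=1$.

The gradient condition also makes $S^\circ$ dense in $S$. After increasing $C_0$, we therefore have $g>0$ on $S$. The Krivine–Stengle theorem [9] gives $-1\in M-gM$, so $M-gM=\mathbb R[x]$. Write $g=\tau'-g\tau$ with $\tau,\tau'\in M$, and take $p=1+\tau$.

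Then $pg\in M$ and $pF^2-F^2\in M$. So (C.1) yields (C.3) with $\gamma=1$. $\square$

*Proof of Theorem 4.1:* Condition 1 implies condition 2 by the left inclusion of (3.1). Condition 3 implies condition 1, since every $q\in E_j(d,r)$ occurs in a representation of some $C\theta^d$.

Assume condition 2, and let $e_1$ be the largest degree in $B_{1+c_1}$. Let $d\ge1$ and $0\ne q\in B_d$. Choose $h$ divisible by $d$, and apply Lemma B.1 with $\ell=1$ and $t=h/d$. Then $B_{1+c_1}$ contains a polynomial of degree at least $c_0+(\deg q)/d$. Hence

$$B_d\subseteq\mathbb R_{e_1d}[x]\qquad(d\ge1).$$

Condition 3 now follows from Lemma 2.1 and the right inclusion of (3.1), whose proof is valid for every $d$. It gives $r^*(d)=O(d)$.

Finally, suppose that some $B_{d_1}$ is infinite-dimensional. Take $q\in B_{d_1}$ of large degree, and take $h\ge\deg q$. As $t$ runs from $0$ to $h$, the largest degree in $V(d_1,t)$ takes every integer value from $c_0+d_1$ to $c_0+\deg q$. So $B_{d_1+c_1}$ contains polynomials of every degree at least $c_0+d_1$. The left inclusion of (3.1) gives the bound on $\dim E_0(d,r)$. $\square$

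## D. A Proof of Theorem 5.1

We first recall EEM [19]. Let $F$ be the support of the objective together with $0$, and let $F_j$ be the support of $f_j$. Let $G_j$ be the set of exponents currently allowed in the squares of $\sigma_j$.

Suppose that $\delta\notin F$ arises as $\mu+\alpha+\alpha'$, with $\mu\in F_j$ and $\alpha,\alpha'\in G_j$, only when $\alpha=\alpha'$. Suppose also that the corresponding coefficients $(f_j)_\mu$ all have the same sign. Then EEM deletes these $\alpha$. Comparing coefficients at $\delta$ shows that no solution of (1.1) is lost.

Let $G_j^*$ be the final sets, and put $P=\bigcup_j(F_j+2G_j^*)$.

### D.1. Admissible functions

Each constraint (5.1) has one positive and one negative term. Call their exponents $\mu_j^+$ and $\mu_j^-$. A *move* is a passage from $\mu_j^++2\alpha$ to $\mu_j^-+2\alpha$, where $\alpha\in\mathbb N^n$. Moves of the last two constraints of a stage are called *transfers*.

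For an exponent vector, we use the following notation.

* $\eta_i$ is the exponent of $y_i$.
* $\tau_i$ is the sum of the exponents of $y_i,z_i,w_i$, and $\tau_{k+1}$ is the exponent of $x$.
* $u_i$ is the exponent of $z_i$ if $\eta_i$ is even, and that of $w_i$ if $\eta_i$ is odd.

A transfer of stage $i$ preserves $\tau_i$ and $\eta_i$, lowers $u_i$ by $2$, and raises $\tau_{i+1}$ by at most $4$. The other moves of stage $i$ lower $\tau_i$ and affect no other stage.

For numbers $\beta_i\ge1$, let $\Omega(\beta)=\{\delta\in\mathbb N^n\mid\tau_i\le\beta_i,\ i=1,\dots,k+1\}$. A function $\psi$ on $\Omega(\beta)$ is *admissible* if it does not increase along moves within $\Omega(\beta)$, and

$$\psi\bigl(\tfrac12(\delta'+\delta'')\bigr)\le\tfrac12\bigl(\psi(\delta')+\psi(\delta'')\bigr)\quad\text{whenever }\delta'\ne\delta''\text{ and }\delta'\equiv\delta''\pmod 2. \tag{D.1}$$

It is *strictly admissible* if all these inequalities, including those along moves, are strict. Define

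$$\Psi_0=\tau_1,\qquad \Psi_i=\tau_{i+1}+3u_i+3\beta_i\eta_i^2+16\beta_i^2\Psi_{i-1}\quad(1\le i\le k).$$

Note that $\Psi_i\ge\tau_{i+1}$, and that $\Psi_i$ involves only $\beta_1,\dots,\beta_i$.

**Lemma D.1** *Each $\Psi_i$ is admissible on $\Omega(\beta)$. It drops by at least $1$ along every move of stages $1,\dots,i$, and along every move of stage $i+1$ that is not a transfer.*

*Proof:* This is clear for $i=0$. Let $i\ge1$, and use induction.

For (D.1), it suffices to consider $3u_i+3\beta_i\eta_i^2$. If $\eta_i(\delta')=\eta_i(\delta'')$, equality holds. Otherwise these values differ by at least $2$. The quadratic term then has a convexity gap of at least $3\beta_i$, while $0\le3u_i\le3\beta_i$.

There are three kinds of moves.

* A move of a stage after $i$ preserves $u_i$ and $\eta_i$, and raises neither $\tau_{i+1}$ nor $\Psi_{i-1}$. If it belongs to stage $i+1$ and is not a transfer, it lowers $\tau_{i+1}$.
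* A transfer of stage $i$ changes $\Psi_i$ by at most $4-6$.
* Any other move preserves $\tau_{i+1}$, changes $\eta_i$ by at most $2$, and lowers $\Psi_{i-1}$ by at least $1$. So $\Psi_i$ changes by at most $3\beta_i+12\beta_i^2-16\beta_i^2\le-1$. $\square$

It follows that $\Psi_k+\varepsilon\|\delta\|_2^2$ is strictly admissible for small $\varepsilon>0$. Adding small multiples of this function, we see that every admissible function is a uniform limit of strictly admissible ones.

**Lemma D.2** *Suppose that $\Omega(\beta)$ contains $P$ and $F$.*

1. *If $\psi$ is admissible, then $\max_P\psi\le\max_F\psi$.*
2. *Let $\psi$ be strictly admissible. Let $L_t$ be the linear functional that sends the monomial with exponent $\delta\in\Omega(\beta)$ to $t^{\psi(\delta)}$. For large $t$, we have $L_t(f_jq^2)\ge0$ for all $j$ and all $q$ supported in $G_j^*$.*

*Proof:* For part 1, we may assume that $\psi$ is strictly admissible. Let $\delta$ maximize $\psi$ on $P$.

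It is not of the form $\mu+\alpha+\alpha'$ with $\alpha\ne\alpha'$, since that is the midpoint of the points $\mu+2\alpha$ and $\mu+2\alpha'$ of $P$. It is not of the form $\mu_j^-+2\alpha$ either, since $\psi$ is larger at $\mu_j^++2\alpha\in P$. So $\delta$ arises only from diagonal terms with positive coefficients. As EEM has stopped, $\delta\in F$.

For part 2, consider the matrix of the form $q\mapsto L_t(f_jq^2)$ in the monomial basis. Divide row and column $\alpha$ by $t^{\psi(\mu_j^++2\alpha)/2}$, where $\mu_0^+=0$. By strict admissibility, the result tends to the identity matrix as $t\to\infty$. $\square$

### D.2. The upper bound

Put $\beta_1=2d$ and $\beta_{i+1}=20\beta_i^3$. On exponents of degree at most $2d$, we have $\Psi_0\le\beta_1$, and inductively

$$\Psi_i\le6d+12\beta_id^2+16\beta_i^3\le\beta_{i+1}.$$

We show that $\tau_i\le\beta_i$ on $P$ for all $i$. Suppose that this is known for the indices $1,\dots,i$, where $i\ge0$. Apply Lemma D.2 to $\Psi_i$, on a region whose first $i$ bounds are $\beta_1,\dots,\beta_i$ and whose other bounds are large enough. This gives $\tau_{i+1}\le\Psi_i\le\beta_{i+1}$ on $P$.

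All exponents in $P$ therefore have degree at most $\sum\beta_i\le2\beta_{k+1}$. So the reduced problem has order at most $\beta_{k+1}$. Since $5\beta_{i+1}\le(5\beta_i)^3$, we have $\beta_{i+1}\le(10d)^{3^i}$. This proves part 1.

### D.3. A certificate of high degree

Write $U\preceq V$ if $V-U\in M$. Fix a stage $i$, and abbreviate $y_i,z_i,w_i,\xi_{i+1}$ to $y,z,w,\xi$. We have $y\in M$ and $y^2-1=(y-1)^2+2(y-1)\in M$.

Let $R$ be a positive multiple of $4$. For $0\le j\le R$, put

$$U_j=\begin{cases}y^jw^R\xi^{Rj(R-j)}&\text{if $j$ is even},\\ y^jz^R\xi^{Rj(R-j)}&\text{if $j$ is odd}.\end{cases}$$

We claim that $U_j\preceq\frac12(U_{j-1}+U_{j+1})$ for $0<j<R$. Let $e=Rj(R-j)-R$, which is even and nonnegative.

* If $j$ is odd, then $U_{j-1}+U_{j+1}-2y^jw^R\xi^e$ is a square. Applying the fourth constraint $R/2$ times gives $U_j\preceq y^jw^R\xi^e$.
* If $j$ is even, then $U_{j-1}+U_{j+1}-2y^jz^R\xi^e$ is $y$ times a square. Applying the third constraint $R/2$ times gives $U_j\preceq y^jz^R\xi^e$.

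Summing these relations with the weights $\min(j,R-j)$ gives

$$y^{R/2}w^R\xi^{R^3/4}=U_{R/2}\preceq\tfrac12(U_0+U_R)\preceq y^Rw^R. \tag{D.2}$$

Multiply by $\xi^R$. Then use $w^R\xi^R\preceq z^R$ on the right, and $1\preceq y^2$ and $1\preceq w^2$ on the left. The result is

$$\xi_{i+1}^{\,R^3/4+R}\preceq\xi_i^{\,R}.$$

Let $d\ge9$. Put $R_1=4\lfloor d/4\rfloor$, $R_{i+1}=R_i^3/4+R_i$ and $N=R_{k+1}/2$. All $R_i$ are multiples of $4$, so

$$x^{2N}\preceq\xi_1^{R_1},\qquad N\ge(R_1/2)^{3^k}\ge(d/3)^{3^k}.$$

For $t>0$, consider the objective

$$f^{(t)}=t^{1-N}\xi_1^{R_1}-x^2,$$

which has degree at most $2d$. The univariate polynomial $t+t^{1-N}x^{2N}-x^2$ is nonnegative, and hence SOS. Therefore $f^{(t)}+t\in M$, and

$$\rho_{r'}(f^{(t)})\ge-t\quad\text{for large }r'. \tag{D.3}$$

### D.4. The lower bound

Keep the $\beta_i$ of Section D.2, and write $\beta=\beta_k$. Let $r\ge\beta$, and run EEM at order $r$ for $f^{(t)}$. Its output does not depend on $t$. Both $P$ and $F$ lie in $\Omega=\Omega(\beta_1,\dots,\beta_k,2r)$.

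Put $J=\lceil\sqrt{r/\beta}\,\rceil$. Let $\phi$ be the convex function with $\phi(\eta)=\eta^2$ for $0\le\eta\le J$ and $\phi(\eta)=2J\eta-J^2$ for $\eta\ge J$. On $\Omega$, define

$$\psi=\max\bigl\{\tau_{k+1}+3u_k+3\beta\phi(\eta_k),\ 11\beta J\eta_k\bigr\}+22\beta J\,\Psi_{k-1}.$$

We check that $\psi$ is admissible. The second entry of the maximum is linear. So (D.1) holds whenever that entry attains the maximum at the midpoint. It does so if $\eta_k\ge J$, because the first entry is at most

$$5r+6\beta J\eta_k\le5\beta J^2+6\beta J\eta_k.$$

If $\eta_k<J$ at the midpoint, the first entry satisfies (D.1) as in Lemma D.1. Indeed, the convexity gap of $\phi$ is then at least $1$ whenever the endpoint values of $\eta_k$ differ.

A transfer of stage $k$ lowers the first entry, preserves the second, and does not raise $\Psi_{k-1}$. Any other move preserves $\tau_{k+1}$ and lowers $\Psi_{k-1}$ by at least $1$. It raises the maximum by at most

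$$\max(3\beta+12\beta J,\ 22\beta J)=22\beta J.$$

So $\psi$ is admissible.

The value of $\psi$ is $0$ at the constant monomial and $2$ at $x^2$. On exponents of degree at most $2d$,

$$\psi\le33\beta^2J\le66\sqrt{r\beta^3}.$$

Suppose that $66\sqrt{r\beta^3}\le N$. Choose a strictly admissible function within $1/4$ of $\psi$, and let $L_t$ be its functional. For large $t$,

$$L_t(f^{(t)}+2t)\le3t^{5/4}-t^{7/4}<0.$$

Every order-$r$ representation of $f^{(t)}+2t$ has its squares supported in the $G_j^*$. So Lemma D.2 shows that $f^{(t)}+2t\notin M_r$. Thus $\rho_r(f^{(t)})\le-2t$, and comparison with (D.3) gives $r^*(d)>r$.

Finally, take $r=\lfloor(d/1530)^{3^k}\rfloor$. We have $N^2/\beta^3\ge(d/90)^{3^k}$ and $66^2\le17^3$, so $66\sqrt{r\beta^3}\le N$. Also $r\ge\beta$ as soon as $(d/1530)^3\ge10d$. This proves part 2. $\square$

## References

[1] R. Berr and T. Wörmann: Positive polynomials on compact sets. *Manuscripta Mathematica*, **104** (2001), 135–143.

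[2] G. Blekherman, F. Rincón, R. Sinn, C. Vinzant, and J. Yu: Moments, sums of squares, and tropicalization. arXiv:2203.06291.

[3] J.M. Borwein and H. Wolkowicz: Regularizing the abstract convex program. *Journal of Mathematical Analysis and Applications*, **83** (1981), 495–530.

[4] L. Ein and R. Lazarsfeld: A geometric effective Nullstellensatz. *Inventiones Mathematicae*, **137** (1999), 427–448.

[5] M. Kojima, S. Kim, and H. Waki: Sparsity in sums of squares of polynomials. *Mathematical Programming*, **103** (2005), 45–62.

[6] J. Kollár: *Singularities of the Minimal Model Program* (Cambridge University Press, 2013).

[7] J.B. Lasserre: Global optimization with polynomials and the problem of moments. *SIAM Journal on Optimization*, **11** (2001), 796–817.

[8] R. Lazarsfeld: *Positivity in Algebraic Geometry I, II* (Springer, 2004).

[9] M. Marshall: *Positive Polynomials and Sums of Squares* (American Mathematical Society, 2008).

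[10] E.W. Mayr and A.R. Meyer: The complexity of the word problems for commutative semigroups and polynomial ideals. *Advances in Mathematics*, **46** (1982), 305–329.

[11] P. Mondal and T. Netzer: How fast do polynomials grow on semialgebraic sets? arXiv:1305.1215.

[12] N. Nakayama: *Zariski-decomposition and Abundance* (Mathematical Society of Japan, 2004).

[13] T. Netzer: Stability of quadratic modules. *Manuscripta Mathematica*, **129** (2009), 251–271.

[14] F. Permenter and P.A. Parrilo: Partial facial reduction: simplified, equivalent SDPs via approximations of the PSD cone. *Mathematical Programming*, **171** (2018), 1–54.

[15] D. Plaumann and C. Scheiderer: The ring of bounded polynomials on a semi-algebraic set. *Transactions of the American Mathematical Society*, **364** (2012), 4663–4682.

[16] V. Powers and C. Scheiderer: The moment problem for non-compact semialgebraic sets. *Advances in Geometry*, **1** (2001), 71–88.

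[17] B. Reznick: Extremal PSD forms with few terms. *Duke Mathematical Journal*, **45** (1978), 363–374.

[18] C. Scheiderer: Non-existence of degree bounds for weighted sums of squares representations. *Journal of Complexity*, **21** (2005), 823–844.

[19] H. Waki and M. Muramatsu: An extension of the elimination method for a sparse SOS polynomial. *Journal of the Operations Research Society of Japan*, **54** (2011), 161–190.
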